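\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\var}{var}

\title{A Short Proof of the Validity of the\\ Weighted Generalised Covariance Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs that the conditional independence tests WGCM.est and WGCM.fix of Scheidegger, H\"orrmann and B\"uhlmann have uniform asymptotic level. A single norm bound removes the regression errors from the numerator of the statistic, from its denominator and from its critical value. For WGCM.est, only the classical central limit theorem is then needed. For WGCM.fix, where the number of weight functions may grow, we compare the statistic directly with its multiplier version by one Lindeberg replacement, whose second-order terms are martingale differences. This avoids the high-dimensional central limit theorem, Gaussian comparison and consistency of the estimated correlation matrix. Both theorems are obtained in full, under weaker assumptions than the original ones.
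\end{abstract}

\section{Introduction}
Tests of the hypothesis $X\indep Y|Z$ are a basic tool in graphical modelling and causal inference. For continuous $Z$, a test with non-trivial power can hold its level only on a part of the null hypothesis \citep{SP}, so each test needs a theorem that identifies such a part. For the \emph{generalised covariance measure} (GCM) of \citet{SP}, what is required is that $X$ and $Y$ can be regressed on $Z$ with enough accuracy. The \emph{weighted generalised covariance measure} (WGCM) of \citet{SHB}, cited below as SHB, multiplies the products of the regression residuals by a function of $Z$. Their main result is that the level is still controlled. It comes in two forms: for one weight function learned from independent data (WGCM.est, their Theorem~1), and for a maximum over many fixed weight functions (WGCM.fix, their Theorem~8).

The closest earlier arguments fall into three groups.
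\begin{description}
\item[Term-by-term expansions:] \citet{SP} and SHB expand the products of residuals to treat the numerator. They expand the squared products to treat the denominator, and they combine the pieces with four uniform limit lemmas. For a maximum of statistics, they also prove entrywise convergence of the estimated correlation matrix and import four results of \citet{CCK13}, among them the high-dimensional central limit theorem and the Gaussian comparison inequality.
\item[Approximation by oracle scores:] A variance estimate can be controlled through the empirical $L^2$ distance between fitted and true scores. This is familiar from \citet{DML}. \citet{AN} use it for the GCM, in a theorem with a fourth moment condition. \citet[Section~2.2]{BCCHK} use it for many means at once, where the distributional step again rests on the high-dimensional central limit theorem.
\item[Direct bootstrap comparisons:] \citet{DZ} apply the method of \citet{Lin} to a sum and its bootstrap version. They randomise the interpolation so that the error is expressed by differences of averaged moment tensors, which must then be bounded.
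\end{description}

\subsection{Our Contribution}
We prove Theorems~1 and~8 of SHB at full strength. Apart from textbook probability, everything that is used is proved here. There are two simplifications.
\begin{itemize}
\item \emph{The regression errors are estimated once.} Lemma~\ref{lem:reg} bounds one norm of the error in the residual products, and this serves both tests. Squared products are never expanded. The theorem for WGCM.est follows in two paragraphs, and the same argument gives the limit under alternatives (Theorem~3 of SHB).
\item \emph{No limiting Gaussian vector is introduced for WGCM.fix.} We replace the terms of an independent copy of the sum by multiplier terms, in their natural order. The Hessian at step $i$ then depends only on the first $i-1$ observations. The second-order errors are therefore orthogonal, and a variance calculation bounds their sum (Lemma~\ref{lem:swap}). This one step does the work of Gaussian approximation, covariance estimation and Gaussian comparison.
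\end{itemize}

The first item is a more economical arrangement of known ideas. The three-term decomposition and the conditioning in Lemma~\ref{lem:reg} are due to \citet{SP}, the reduction to deterministic weights is due to SHB, and the treatment of the denominator belongs to the second group above. The second item changes the route of the proof. It shares its starting point, and its passage from fixed thresholds to quantiles, with \citet{DZ}. The orthogonality is of the kind behind the inequality of \citet{ES}; we have not seen it used in this place. The smoothing of the maximum follows \citet{Cha} and \citet{CCK13}. Two further known inequalities are credited and reproved in Appendix~\ref{app:tools}.

\subsection{Conventions and Notation}
Let $(x_i,y_i,z_i)$, $i=1,\ldots,n$, be an i.i.d.\ sample from the law $P$ of $(X,Y,Z)\in\R\times\R\times\R^{d_Z}$, collected in $(\mathbf X,\mathbf Y,\mathbf Z)$. The class $\mathcal P_0$ consists of the laws with $X\indep Y|Z$ and with $X$ and $Y$ integrable. Densities are not needed. The standard normal distribution function and density are $\Phi$ and $\varphi$. For $b\in\R^n$, put
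\[
\bar b=\frac1n\sum_i b_i,\qquad \|b\|_n^2=\frac1n\sum_i b_i^2,\qquad s(b)=\bigl(\|b\|_n^2-\bar b^2\bigr)^{1/2}.
\]
Since $s(b)$ is the norm of an orthogonal projection of $b$,
\begin{equation}\label{eq:sd}
|s(b)-s(b')|\le\|b-b'\|_n .
\end{equation}

The statement $V_n=o_{\mathcal P}(r_n)$ means that $\sup_{P\in\mathcal P}\Prob_P(|V_n|>\delta r_n)\to0$ for every $\delta>0$. We prove uniform statements by working along an arbitrary sequence $P_n\in\mathcal P$, and $o_P$, $O_P$ refer to that sequence. For $V_n\ge0$ and any $\sigma$-fields $\mathcal F_n$,
\begin{equation}\label{eq:markov}
\Ex[V_n|\mathcal F_n]=o_P(r_n)\quad\Longrightarrow\quad V_n=o_P(r_n),
\end{equation}
because $\Prob(V_n>\delta r_n)\le\Ex\bigl[1\wedge\{\Ex[V_n|\mathcal F_n]/(\delta r_n)\}\bigr]$. Constants hidden in $\lesssim$ do not depend on $n$.

\subsection{Outline}
Section~\ref{sec:results} states the theorems and checks that they contain those of SHB. Section~\ref{sec:conclusion} describes the limits of the method. The proofs for WGCM.est are in Appendix~\ref{app:est}, and those for WGCM.fix are in Appendices~\ref{app:fix} and~\ref{app:tools}.

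\section{The Level of the Weighted Generalised Covariance Measure}\label{sec:results}

\subsection{Prerequisites}
Write $X=f(Z)+\epsilon$ and $Y=g(Z)+\xi$, where $f(Z)=\Ex_P[X|Z]$ and $g(Z)=\Ex_P[Y|Z]$, and put $u(Z)=\Ex_P[\epsilon^2|Z]$ and $v(Z)=\Ex_P[\xi^2|Z]$. The estimate $\hat f$ is computed from $(\mathbf X,\mathbf Z)$ and the estimate $\hat g$ from $(\mathbf Y,\mathbf Z)$. With $\Delta f_i=f(z_i)-\hat f(z_i)$ and $\Delta g_i=g(z_i)-\hat g(z_i)$, their errors are measured by
\[
A_f=\|\Delta f\|_n^2,\quad A_g=\|\Delta g\|_n^2,\quad
B_f=\frac1n\sum_i\Delta f_i^2\,v(z_i),\quad B_g=\frac1n\sum_i\Delta g_i^2\,u(z_i).
\]
For weight functions $\mathbf w=(w_1,\ldots,w_K)$, define
\[
R_{ik}=(x_i-\hat f(z_i))(y_i-\hat g(z_i))\,w_k(z_i),\qquad
\mathbf R_k=(R_{ik})_{i=1}^n,\qquad
T_k=\frac{\sqrt n\,\bar{\mathbf R}_k}{s(\mathbf R_k)} .
\]
The index $k$ is dropped when $K=1$. The proofs show that the probability of a vanishing denominator tends to zero, so the convention used on that event is immaterial. Throughout, $L=\log(2K)\ge\log2$. The only assumption on the regressions is
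\begin{equation}\tag{R}\label{eq:R}
nA_fA_g+B_f+B_g=o_{\mathcal P}(L^{-2}).
\end{equation}

\subsection{An Estimated Weight Function (WGCM.est)}\label{sec:est}
Here $K=1$, and the weight function $\hat w^{(n)}$ is computed from a data set $\mathbf A$ that is independent of the sample.

\begin{theorem}[WGCM.est]\label{thm:est}
Let $\mathcal P\subset\mathcal P_0$ satisfy \eqref{eq:R}, and let $\epsilon^2\xi^2$ be uniformly integrable over $\mathcal P$. Suppose that $|\hat w^{(n)}|\le C$ for a constant $C$, and that $\bar\sigma_n^2=\Ex_P[\epsilon^2\xi^2\hat w^{(n)}(Z)^2|\mathbf A]$ satisfies
\begin{equation}\label{eq:tight}
\lim_{c\downarrow0}\,\limsup_{n\to\infty}\,\sup_{P\in\mathcal P}\Prob_P(\bar\sigma_n^2<c)=0 .
\end{equation}
Then
\[
\sup_{P\in\mathcal P}\sup_{t\in\R}|\Prob_P(T\le t)-\Phi(t)|\to0 .
\]
\end{theorem}

\begin{remark}\label{rem:est}
Both assertions of Theorem~1 of SHB are special cases. Their rate conditions are \eqref{eq:R} with $K=1$, and their bound on $\Ex_P|\epsilon\xi|^{2+\eta}$ gives uniform integrability.
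\begin{enumerate}
\item In their first assertion, $\mathcal P=\{P\}$ and $\inf_m\bar\sigma_m^2>0$ almost surely. Then $\Prob_P(\bar\sigma_n^2<c)\le\Prob_P(\inf_m\bar\sigma_m^2<c)\to0$ as $c\downarrow0$.
\item In their second assertion, the probability in \eqref{eq:tight} is zero for some $c>0$, all $n$ and all $P\in\mathcal P$.
\end{enumerate}
\end{remark}

In the same way, the next statement contains Theorem~3 of SHB, on which their power results rest.

\begin{corollary}[WGCM.est, alternatives]\label{cor:power}
Let $\hat f$ and $\hat g$ be computed instead from a data set $\mathbf B$ independent of $(\mathbf A,\mathbf X,\mathbf Y,\mathbf Z)$. Put $\bar\rho_n=\Ex_P[\epsilon\xi\hat w^{(n)}(Z)|\mathbf A]$ and redefine $\bar\sigma_n^2=\var_P(\epsilon\xi\hat w^{(n)}(Z)|\mathbf A)$. Then Theorem~\ref{thm:est} holds for $T-\sqrt n\,\bar\rho_n/s(\mathbf R)$ in place of $T$, without the assumption $\mathcal P\subset\mathcal P_0$.
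\end{corollary}

\subsection{Several Fixed Weight Functions (WGCM.fix)}
Now $K\ge1$ and $w_1,\ldots,w_K$ are deterministic and may depend on $n$. Let $\mathbf T=(T_1,\ldots,T_K)$ and $S_n=\|\mathbf T\|_\infty$, and let $\hat\Sigma$ be the sample correlation matrix of $\mathbf R_1,\ldots,\mathbf R_K$. Given the data, let $\hat{\mathbf T}\sim\mathcal N(0,\hat\Sigma)$, and let $\hat G_n$ be the conditional quantile function of $\hat S_n=\|\hat{\mathbf T}\|_\infty$. The test rejects at level $\alpha$ when $S_n>\hat G_n(1-\alpha)$.

\begin{theorem}[WGCM.fix]\label{thm:fix}
Let $\mathcal P\subset\mathcal P_0$ satisfy \eqref{eq:R} and
\begin{equation}\label{eq:mom}
\sup_{P\in\mathcal P}\frac{L^7(\Ex_P|\epsilon\xi|^3)^2+L^4\,\Ex_P|\epsilon\xi|^4}{n}\to0 .
\end{equation}
Suppose that there are $C_1,c_1>0$ with $|w_k|\le C_1$ and $\Ex_P[\epsilon^2\xi^2w_k(Z)^2]\ge c_1$ for all $k$, $n$ and $P\in\mathcal P$. Then
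\[
\sup_{P\in\mathcal P}\sup_{\alpha\in(0,1)}\bigl|\Prob_P(S_n\le\hat G_n(\alpha))-\alpha\bigr|\to0 .
\]
\end{theorem}

\begin{remark}
Theorem~8 of SHB has the same conclusion and the same conditions on the weights, with $K\ge3$. Its other assumptions imply ours.
\begin{enumerate}
\item Each of their alternative conditions (A1a) and (A1b) gives $\Ex_P|\epsilon\xi|^3\le4B$ and $\Ex_P|\epsilon\xi|^4\le4B^2$, where $B\ge1$ may depend on $n$ and $P$. Their condition (A2) is $B^2\log(Kn)^7/n\le Cn^{-c}$ with fixed $C,c>0$. The ratio in \eqref{eq:mom} is thus at most $20Cn^{-c}$ for $n\ge2$.
\item They assume $nA_fA_g=o_{\mathcal P}(\log(K)^{-2})$ and $B_f,B_g=o_{\mathcal P}(\log(K)^{-4})$, which implies \eqref{eq:R}.
\item Their two further conditions, which link $\max_i|\epsilon_i|$ to $A_g$ and $\max_i|\xi_i|$ to $A_f$, are not needed.
\end{enumerate}
\end{remark}

\section{Conclusion}\label{sec:conclusion}
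Both level guarantees for the WGCM follow from one bound on the regression errors and a Lindeberg argument. For WGCM.fix, the argument needs no truncation, because a constant multiple of the scalar $|\epsilon\xi|$ dominates all the weighted products. This is lost when the dimensions of $X$ and $Y$ grow, and we do not reprove the multivariate extensions in Appendix~A of SHB. We have also not tried to lower the exponent $7$ in \eqref{eq:mom}; see \citet{DZ} for results in that direction.

\appendix
\section{Proofs of Section \ref{sec:est}}\label{app:est}

\subsection{Removing the Regression Errors}
Let $U_{ik}=\epsilon_i\xi_iw_k(z_i)$, with rows $U_i\in\R^K$ and columns $\mathbf U_k\in\R^n$. Then $R_{ik}-U_{ik}=D_iw_k(z_i)$, where
\[
D_i=\Delta f_i\Delta g_i+\epsilon_i\Delta g_i+\xi_i\Delta f_i .
\]
Theorem~\ref{thm:est} uses the next lemma only for $K=1$, in which case $L$ is a constant.

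\begin{lemma}\label{lem:reg}
Let \eqref{eq:R} hold along $P_n\in\mathcal P_0$, and let the $w_k$ be deterministic and bounded by a constant $\gamma$. Then $\|D\|_n=o_P(1/L)$, and
\[
\max_k\sqrt n\,|\bar{\mathbf R}_k-\bar{\mathbf U}_k|=o_P(L^{-1/2}),\qquad
\max_k|s(\mathbf R_k)-s(\mathbf U_k)|=o_P(1/L).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:sd}, the last maximum is at most $\gamma\|D\|_n$. So it suffices to show $N(D)=o_P(1/L)$ for the norm
\[
N(b)=\|b\|_n+\frac1{\sqrt{nL}}\Bigl\|\sum_ib_i\mathbf w(z_i)\Bigr\|_\infty .
\]
We treat the three terms of $D$ separately. As $N(b)\lesssim n^{-1/2}\sum_i|b_i|$, the Cauchy--Schwarz inequality gives $N(\Delta f\Delta g)\lesssim\sqrt{nA_fA_g}$.

If the $b_i$ are independent and centred, then $\Ex N(b)\lesssim(\Ex\|b\|_n^2)^{1/2}$. For $K=1$ this holds because variances add, and for general $K$ it follows from Lemma~\ref{lem:max}. Given $(\mathbf Y,\mathbf Z)$, the $\Delta g_i$ and $\mathbf w(z_i)$ are constants, and by the null hypothesis the $\epsilon_i$ are independent and centred with variances $u(z_i)$. Hence $\Ex[N(\epsilon\Delta g)|\mathbf Y,\mathbf Z]\lesssim\sqrt{B_g}$. By symmetry, $\Ex[N(\xi\Delta f)|\mathbf X,\mathbf Z]\lesssim\sqrt{B_f}$. Now apply \eqref{eq:R} and \eqref{eq:markov}.
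\end{proof}

\subsection{Proof of Theorem \ref{thm:est}}
Fix $c>0$. Take any $P_n\in\mathcal P$ and any deterministic $w=w^{(n)}$ with $|w|\le C$ and $\var(U_1)\ge c$. Multiplying $w$ by a positive number does not change $T$, so we may assume $\var(U_1)=1$ and $|w|\le C/\sqrt c$. The $U_i$ are i.i.d.\ and, under the null hypothesis, centred. Moreover $U_1^2\lesssim\epsilon_1^2\xi_1^2$ is uniformly integrable in $n$. Lindeberg's central limit theorem gives $\sqrt n\,\bar{\mathbf U}\to\mathcal N(0,1)$ in distribution. Truncation at a level $\lambda$ gives
\[
\Ex\bigl|\|\mathbf U\|_n^2-1\bigr|\le\lambda/\sqrt n+2\,\Ex\bigl[U_1^2\one\{|U_1|>\lambda\}\bigr],
\]
which tends to zero for $\lambda=n^{1/4}$. Thus $s(\mathbf U)=1+o_P(1)$, and by Lemma~\ref{lem:reg},
\[
T=\frac{\sqrt n\,\bar{\mathbf U}+o_P(1)}{s(\mathbf U)+o_P(1)}\to\mathcal N(0,1)\quad\text{in distribution.}
\]

Since $\Phi$ is continuous, the distribution functions converge uniformly. Since the sequence was arbitrary, the supremum $\delta_n(c)$ of $|\Prob_P(T\le t)-\Phi(t)|$ over $t$ and all such pairs $(P,w)$ tends to zero. Conditioning on $\mathbf A$ makes $\hat w^{(n)}$ deterministic and leaves the law of the sample unchanged. For the estimated weight function we therefore have
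\[
\sup_t|\Prob_P(T\le t)-\Phi(t)|\le\delta_n(c)+\Prob_P(\bar\sigma_n^2<c).
\]
Take the supremum over $P$, let $n\to\infty$, and then let $c\downarrow0$. \qed

\subsection{Proof of Corollary \ref{cor:power}}
Given $(\mathbf B,\mathbf Z)$, both $\Delta f$ and $\Delta g$ are constant. Under any $P$, the $\epsilon_i$ are then independent and centred with variances $u(z_i)$, and likewise the $\xi_i$ with variances $v(z_i)$. So Lemma~\ref{lem:reg} holds with this conditioning. Now repeat the preceding proof with $\rho=\Ex U_1$ subtracted from every $R_i$ and $U_i$. This changes none of $\mathbf R-\mathbf U$, $s(\mathbf R)$ and $s(\mathbf U)$, and $(U_1-\rho)^2$ is uniformly integrable because $\rho$ is bounded. \qed

\section{Proof of Theorem \ref{thm:fix}}\label{app:fix}

\subsection{A Sum and Its Multiplier Version}
Let $e_1,\ldots,e_n$ be i.i.d.\ standard normal and independent of the data. Write $\Ex^*$ and $\Prob^*$ for conditioning on the data, and put
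\[
V=\frac1{\sqrt n}\sum_iU_i,\qquad V^*=\frac1{\sqrt n}\sum_ie_iU_i,\qquad \mu_r=\Ex\|U_1\|_\infty^r .
\]
We write $\partial_y$ for the derivative in the direction $y\in\R^K$.

\begin{lemma}\label{lem:swap}
Let the $U_i$ be i.i.d.\ and centred with $\mu_4<\infty$. Let $H:\R^K\to[0,1]$ be smooth, with $|\partial_y^jH|\le\kappa_j\|y\|_\infty^j$ for all $y$ and $j=1,2,3$. Then
\[
\Ex\bigl|\Ex^*H(V^*)-\Ex H(V)\bigr|\le\frac{\kappa_2\sqrt{\mu_4}+\kappa_3\mu_3}{2\sqrt n}.
\]
\end{lemma}

\begin{proof}
Let $(U_i')$ be a copy of $(U_i)$ that is independent of everything else, and put $W_i=n^{-1/2}\bigl(\sum_{j<i}e_jU_j+\sum_{j>i}U_j'\bigr)$. By telescoping,
\[
\Ex^*H(V^*)-\Ex H(V)=\sum_i\Ex^*\bigl[H(W_i+e_iU_i/\sqrt n)-H(W_i+U_i'/\sqrt n)\bigr].
\]
Expand both terms to second order around $W_i$. Since $\Ex|e_i|^3\le2$, the remainders have total expected absolute value at most $\kappa_3\mu_3/(2\sqrt n)$. Under $\Prob^*$, both $e_i$ and $U_i'$ are centred and independent of $W_i$, so the linear terms vanish.

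The matrix $M_i=\Ex^*\nabla^2H(W_i)$ is a function of $U_1,\ldots,U_{i-1}$ alone. With $Q_i=U_i^TM_iU_i$, the quadratic terms therefore add up to
\[
\frac1{2n}\sum_i\bigl(Q_i-\Ex[Q_i|U_1,\ldots,U_{i-1}]\bigr).
\]
The summands are martingale differences, hence orthogonal, and $|Q_i|\le\kappa_2\|U_i\|_\infty^2$. So this expression has second moment at most $\kappa_2^2\mu_4/(4n)$.
\end{proof}

\subsection{Proof of the Theorem}
Take any $P_n\in\mathcal P$ and $\alpha_n\in(0,1)$. By passing to subsequences, we may assume that $\alpha_n\to\alpha\in[0,1]$, and we must show that $\Prob(S_n\le\hat G_n(\alpha_n))\to\alpha$. Multiplying $w_k$ by a positive number changes neither $\mathbf T$ nor $\hat\Sigma$. So assume $\Ex U_{1k}^2=1$ and $|w_k|\le\gamma=C_1/\sqrt{c_1}$. The $U_i$ are centred and $\|U_i\|_\infty\le\gamma|\epsilon_i\xi_i|$. By \eqref{eq:mom} and $\mu_4\ge1$,
\begin{equation}\label{eq:mu}
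L^7\mu_3^2/n\to0,\qquad L^4\mu_4/n\to0,\qquad L^2/n\to0 .
\end{equation}
With $\tau_k=s(\mathbf R_k)$, we realise $\hat{\mathbf T}$ as
\[
\hat T_k=\frac1{\tau_k\sqrt n}\sum_ie_i(R_{ik}-\bar{\mathbf R}_k),
\]
which has conditional law exactly $\mathcal N(0,\hat\Sigma)$.

\paragraph{Step 1: Reduction to $V$ and $V^*$.}
Lemma~\ref{lem:max}, applied first to $(U_{ik}^2)_k$ and then to $U_i$, gives
\[
\Ex\max_k\bigl|\|\mathbf U_k\|_n^2-1\bigr|\le\sqrt{8L\mu_4/n}=o(1/L),\qquad
\Ex\|V\|_\infty\le\bigl(8L\,\Ex\max_k\|\mathbf U_k\|_n^2\bigr)^{1/2}=O(\sqrt L).
\]
Since $s(\mathbf U_k)^2=\|\mathbf U_k\|_n^2-V_k^2/n$ and $|x-1|\le|x^2-1|$ for $x\ge0$, Lemma~\ref{lem:reg} yields
\[
\max_k|\tau_k-1|=o_P(1/L),\qquad \max_k|\tau_kT_k-V_k|=o_P(L^{-1/2}).
\]
In particular $\|\mathbf T\|_\infty=O_P(\sqrt L)$. Also $\|\hat{\mathbf T}\|_\infty=O_P(\sqrt L)$, by a union bound over its standard normal coordinates. Next,
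\[
\tau_k\hat T_k-V_k^*=\frac1{\sqrt n}\sum_ie_iD_iw_k(z_i)-\bar e\,\tau_kT_k .
\]
By Lemma~\ref{lem:max}, the largest absolute value over $k$ of the first term has conditional mean at most $\gamma\sqrt{8L}\,\|D\|_n$. The second term is $O_P(\sqrt{L/n})$ uniformly in $k$. Both are $o_P(L^{-1/2})$, by Lemma~\ref{lem:reg}, \eqref{eq:markov} and \eqref{eq:mu}. Removing the factors $\tau_k$ costs $o_P(1/L)\,O_P(\sqrt L)$, so
\begin{equation}\label{eq:couple}
\|\mathbf T-V\|_\infty+\|\hat{\mathbf T}-V^*\|_\infty=o_P(L^{-1/2}).
\end{equation}

\paragraph{Step 2: Comparison of distribution functions.}
Fix $\delta>0$, put $a=\delta/\sqrt L$, and let $t=t_n$ be any deterministic sequence. Fix a smooth $h:\R\to[0,1]$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$. Let $H=h\circ\Lambda$, where
\[
\Lambda(x)=\frac1L\log\sum_{k=1}^K\bigl(e^{L(x_k-t)/a}+e^{L(-x_k-t)/a}\bigr).
\]
There are $2K=e^L$ exponentials, so $0\le\Lambda(x)-(\|x\|_\infty-t)/a\le1$. Therefore
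\begin{equation}\label{eq:sandwich}
\one\{\|x\|_\infty\le t+a\}\le H(x)\le\one\{\|x\|_\infty\le t+3a\}.
\end{equation}
The map $\theta\mapsto L\Lambda(x+\theta y)-L\Lambda(x)$ is the cumulant generating function of a random variable with values $\pm Ly_k/a$. Its first three derivatives at $0$ are the mean, the variance and the third central moment of that variable. Hence $|\partial_y^j\Lambda|\le8L^{j-1}(\|y\|_\infty/a)^j$ for $j=1,2,3$. By the chain rule, $H$ obeys the same bounds up to a constant. Lemma~\ref{lem:swap} thus applies with $\kappa_2\lesssim L^2$ and $\kappa_3\lesssim L^{7/2}$, and \eqref{eq:mu} gives $\Ex^*H(V^*)=\Ex H(V)+o_P(1)$.

Let $F(t)=\Prob(S_n\le t)$ and $\hat F(t)=\Prob^*(\hat S_n\le t)$. By \eqref{eq:couple} and \eqref{eq:sandwich},
\begin{align*}
F(t)-o(1)&\le\Ex H(V)\le F(t+4a)+o(1),\\
\hat F(t)-o_P(1)&\le\Ex^*H(V^*)\le\hat F(t+4a)+o_P(1).
\end{align*}
The error in the second line is $\Prob^*(\|\hat{\mathbf T}-V^*\|_\infty>a)$, whose mean tends to zero. Consequently,
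\begin{equation}\label{eq:levy}
F(t)\le\hat F(t+4a)+o_P(1),\qquad \hat F(t)\le F(t+4a)+o_P(1).
\end{equation}

\paragraph{Step 3: Quantiles.}
Fix $\beta\in(0,1)$ and let $q=q_n$ be the $\beta$-quantile of $S_n$. It is deterministic, and $F(q-a)\le\beta\le F(q)$. Using \eqref{eq:levy} at $t=q$ and at $t=q-5a$, we get
\[
\beta\le F(q)\le\hat F(q+4a)+o_P(1),\qquad \hat F(q-5a)\le\beta+o_P(1).
\]
By Lemma~\ref{lem:density}, $\hat F$ increases by at most $27\delta$ on $[q-5a,q+4a]$. As $\delta$ is arbitrary and $q$ does not depend on it, $F(q)\to\beta$ and $\hat F(q)=\beta+o_P(1)$.

If $\beta>\alpha$, it follows that $\hat G_n(\alpha_n)\le q$ with probability tending to one, so $\limsup_n\Prob(S_n\le\hat G_n(\alpha_n))\le\beta$. If $\beta<\alpha$, then $\hat G_n(\alpha_n)\ge q$ with probability tending to one, so the lower limit is at least $\beta$. Let $\beta$ tend to $\alpha$ from each side. For $\alpha\in\{0,1\}$, the missing bound is trivial. \qed

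\section{Two Classical Inequalities}\label{app:tools}
The first is a form of Nemirovski's inequality, with the usual symmetrisation proof; see \citet{DGVW}.

\begin{lemma}\label{lem:max}
For independent square integrable random vectors $\zeta_1,\ldots,\zeta_n$ in $\R^K$,
\[
\Ex\Bigl\|\sum_i(\zeta_i-\Ex\zeta_i)\Bigr\|_\infty\le\Bigl(8L\,\Ex\max_k\sum_i\zeta_{ik}^2\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $(\zeta_i')$ be an independent copy and let $r_i$ be independent uniform signs. By Jensen's inequality and symmetry, the left side is at most $\Ex\|\sum_ir_i(\zeta_i-\zeta_i')\|_\infty\le2\,\Ex J$, where $J=\|\sum_ir_i\zeta_i\|_\infty$. Put $m=\max_k\sum_i\zeta_{ik}^2$. From $\cosh x\le e^{x^2/2}$ we get $\exp(\lambda\Ex[J|\zeta])\le\Ex[e^{\lambda J}|\zeta]\le2Ke^{\lambda^2m/2}$ for all $\lambda>0$. Optimising over $\lambda$ gives $\Ex[J|\zeta]\le\sqrt{2Lm}$, and Jensen's inequality finishes the proof.
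\end{proof}

The second is the anti-concentration bound of \citet{CCK15}, whose argument we follow.

\begin{lemma}\label{lem:density}
If $W\in\R^K$ is a centred Gaussian vector with unit variances, possibly degenerate, then $\|W\|_\infty$ has a density bounded by $1+\sqrt{2L}\le3\sqrt L$.
\end{lemma}

\begin{proof}
Write $\|W\|_\infty=\max_j\Gamma_j$, where the $\Gamma_j$ are the variables $\pm W_k$ with almost sure repetitions removed. Their correlations satisfy $\rho_{jl}<1$ for $j\ne l$, so ties have probability zero. The vector $(\Gamma_l-\rho_{jl}\Gamma_j)_l$ is independent of $\Gamma_j$. Splitting according to the maximising index shows that the maximum has density $\varphi\psi$, where
\[
\psi(t)=\sum_j\Prob\bigl(\Gamma_l-\rho_{jl}\Gamma_j\le(1-\rho_{jl})t\ \text{ for all }l\ne j\bigr).
\]
Since $\psi\le2K=e^L$, the density is at most $1$ for $t\ge\sqrt{2L}$. Since $\psi$ is nondecreasing, $\psi(t)(1-\Phi(t))\le\int_t^\infty\varphi\psi\le1$. For $0\le t\le\sqrt{2L}$, the density is therefore at most $\varphi(t)/(1-\Phi(t))\le1+t$. The last inequality holds because $1-\Phi(t)-\varphi(t)/(1+t)$ has derivative $-t\varphi(t)/(1+t)^2\le0$ and vanishes at infinity.
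\end{proof}

\begin{thebibliography}{99}

\bibitem[Ai and Niu(2026)]{AN}
J.~Ai and Z.~Niu. Conditional independence testing through marginal permutation. arXiv:2611.03255, 2026.

\bibitem[Belloni et~al.(2018)]{BCCHK}
A.~Belloni, V.~Chernozhukov, D.~Chetverikov, C.~Hansen and K.~Kato. High-dimensional econometrics and regularized GMM. arXiv:1806.01888, 2018.

\bibitem[Chatterjee(2005)]{Cha}
S.~Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.

\bibitem[Chernozhukov et~al.(2013)]{CCK13}
V.~Chernozhukov, D.~Chetverikov and K.~Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Annals of Statistics}, 41:2786--2819, 2013.

\bibitem[Chernozhukov et~al.(2015)]{CCK15}
V.~Chernozhukov, D.~Chetverikov and K.~Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probability Theory and Related Fields}, 162:47--70, 2015.

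\bibitem[Chernozhukov et~al.(2018)]{DML}
V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey and J.~Robins. Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21:C1--C68, 2018.

\bibitem[Deng and Zhang(2020)]{DZ}
H.~Deng and C.-H.~Zhang. Beyond Gaussian approximation: Bootstrap for maxima of sums of independent random vectors. \emph{Annals of Statistics}, 48:3643--3671, 2020. arXiv:1705.09528.

\bibitem[D\"umbgen et~al.(2010)]{DGVW}
L.~D\"umbgen, S.~van de Geer, M.~Veraar and J.~Wellner. Nemirovski's inequalities revisited. \emph{American Mathematical Monthly}, 117:138--160, 2010.

\bibitem[Efron and Stein(1981)]{ES}
B.~Efron and C.~Stein. The jackknife estimate of variance. \emph{Annals of Statistics}, 9:586--596, 1981.

\bibitem[Lindeberg(1922)]{Lin}
J.~W.~Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. \emph{Mathematische Zeitschrift}, 15:211--225, 1922.

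\bibitem[Scheidegger et~al.(2021)]{SHB}
C.~Scheidegger, J.~H\"orrmann and P.~B\"uhlmann. The weighted generalised covariance measure. arXiv:2111.04361, 2021.

\bibitem[Shah and Peters(2020)]{SP}
R.~D.~Shah and J.~Peters. The hardness of conditional independence testing and the generalised covariance measure. \emph{Annals of Statistics}, 48:1514--1538, 2020.

\end{thebibliography}

\end{document}
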